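\documentclass{llncs}

\usepackage{times}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{latexsym,theorem}

\newtheorem{te}{Theorem}
\newtheorem{pr}[te]{Proposition}
{\theorembodyfont{\upshape}
\newtheorem{df}[te]{Definition}
\newtheorem{ex}[te]{Example}
}

\newcommand{\la}{\leftarrow}
\newcommand{\snot}{\mathit{not}\;}
\newcommand{\shead}{\mathit{head}}
\newcommand{\bp}{\mathit{body}^{+}}
\newcommand{\bn}{\mathit{body}^{-}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\PAS}{\mathit{PAS}}
\newcommand{\Ic}{I$^{c}$}

\title{Preferred Answer Sets for Every Finite Coherent Program under Both Principles of Brewka and Eiter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We look for a semantics of logic programs with preferences on rules that obeys the two principles of Brewka and Eiter and selects a preferred answer set whenever there is an answer set. \v{S}efr\'anek and \v{S}imko require such a selection, and they require that answer sets generated by warranted sets of rules be preferred. To meet the two requirements they modify the first principle and abandon the second.

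We show that, for finite propositional extended programs with any strict partial order on rules, one semantics satisfies both original principles and both requirements. Its preferred answer sets can be recognized in polynomial time, and one of them can be computed in polynomial time from any given answer set.

The semantics agrees with \v{S}imko's semantics for direct conflicts if no odd cycle remains after overridden attacks are removed and, of any two rules with complementary heads, one attacks the other. It leaves indirect conflicts unresolved. For some of them this is forced by the principles.

The modified first principle also has a wide reading, in which proper subsets of the generating rules count as generating sets. Under that reading, and together with either requirement, it contradicts the second principle and excludes polynomial recognition unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

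\section{Introduction}

A logic program may have many answer sets, and an order on its rules is a convenient means of choosing among them. A program equipped with such an order is called {\em prioritized}. All programs in this paper are finite and propositional.

Brewka and Eiter \cite{be} proposed two {\em principles} for this choice. By Principle I, an answer set is rejected if replacing one of its generating rules by a more preferred rule gives the generating rules of another answer set. By Principle II, a preferred answer set survives the addition of a rule whose prerequisites it does not satisfy.

\v{S}efr\'anek and \v{S}imko \cite{ss} work with two further principles. Principle III asks for at least one preferred answer set of every {\em coherent} program, that is, of every program with an answer set. Principle IV asks that an answer set be preferred if it has a {\em warranted} generating set, one that no answer set attacks with a more preferred rule. Their main result is that a semantics based on argumentation satisfies Principles III and IV and a modified Principle I. Principle II and the original Principle I are given up, and no complexity bound is stated.

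Other approaches also lose one of Principles I--III. The prescriptive semantics of \cite{be,dst,w} may select nothing from a coherent program. The same holds for the later descriptive semantics of \v{S}imko \cite{s13,s14}, which satisfy Principle I. The weakly preferred answer sets of \cite{be} satisfy Principle III but not Principle II. The semantics of ordered programs in \cite{vv} satisfies Principle II but not Principle I. See \cite{class} for a survey. We know of no earlier semantics satisfying all three.

The obstacle cited in \cite{ss} is Proposition 6.1 of \cite{be}. That proposition, however, concerns selections that extend the particular semantics of \cite{be}. It does not decide whether the principles themselves are compatible.

This paper has two goals:
\begin{itemize}
\item to satisfy Principles I--IV together, the first two in their original form, with only polynomial work beyond finding an answer set,
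\item to determine which combinations of these principles and of the modified Principle I can be satisfied, and which can be satisfied efficiently.
\end{itemize}

Our method divides a program into two parts. The {\em core} consists of the rules that may cause incoherence and of all rules on which they depend. In the core, a rule gives way to a more preferred one only if the replacement yields an answer set of the core again. Outside the core, every direct conflict is decided by the preference relation, whatever consequences this has.

Several ingredients are borrowed. The relation of overriding, and the treatment of answer sets as sets of rules, follow \v{S}imko \cite{s13,s14}, whose semantics for direct conflicts is the closest to ours. Evaluation by layers is the splitting technique of Lifschitz and Turner \cite{lt}. That normal programs without odd cycles have answer sets is classical \cite{fages}, and the division of a component into two sides is used in the tie-breaking semantics of Papadimitriou and Yannakakis \cite{py}. For Principle IV we need more than existence: every rejection has to be justified by an answer set that attacks the rejected one.

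Our contributions are the following. We define a semantics that satisfies Principles I--IV and has polynomial recognition and repair (Theorem \ref{main}). On programs with an empty core it coincides with the semantics for direct conflicts (Theorem \ref{direct}). The modified Principle I of \cite{ss} has a narrow and a wide reading, explained in Section \ref{sprin}. Under the narrow one it follows from the original principle, so Theorem \ref{main} strengthens the result of \cite{ss} directly. Under the wide one, Theorem \ref{map} shows that the original Principle I can be added to the three principles of \cite{ss}, that Principle II cannot, and that those three principles exclude polynomial recognition unless $\mathrm{P}=\mathrm{NP}$. No theorem of \cite{ss} is used in the proofs.

\section{Preliminaries}

An {\em objective literal} is an atom $A$ or its explicit negation $\neg A$; we identify $\neg\neg A$ with $A$. A set of objective literals is {\em consistent} if it contains no pair $A,\neg A$. A {\em rule} $r$ has the form
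\[
L \la L_1,\dots,L_j,\snot L_{j+1},\dots,\snot L_k
\]
with objective literals $L, L_1,\dots,L_k$. We write $\shead(r)=L$, $\bp(r)=\{L_1,\dots,L_j\}$ and $\bn(r)=\{L_{j+1},\dots,L_k\}$. For a set $X$ of rules, $\shead(X)$ is the set of their heads. A {\em program} is a finite set of rules.

A consistent set $S$ of objective literals is an {\em answer set} of $P$ iff it is the least set closed under the reduct $\{\shead(r)\la\bp(r) \mid r\in P,\ \bn(r)\cap S=\emptyset\}$ \cite{gl}. The answer sets of $P$ form the set $\AS(P)$. The {\em generating rules} of $S$ are the members of
\[
G_P(S)=\{r\in P\mid \bp(r)\subseteq S,\ \bn(r)\cap S=\emptyset\}.
\]

A {\em prioritized program} is a pair $(P,\prec)$, where $\prec$ is a strict partial order on $P$. We read $r\prec s$ as ``$s$ is preferred over $r$''. Subsets of $P$ carry the restricted order.

A {\em semantics} is a function $\Sigma$ with $\Sigma(P,\prec)\subseteq\AS(P)$ for all prioritized programs. It is {\em tractable} iff, given $P$, $\prec$ and $S$, one can decide in polynomial time whether $S\in\Sigma(P,\prec)$.

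\section{Stable Sets of Rules}

Preferences concern rules, so it is convenient to replace answer sets by their sets of generating rules.

A rule $r$ {\em supports} a rule $s$ iff $\shead(r)\in\bp(s)$, and $r$ {\em attacks} $s$ iff $\shead(r)\in\bn(s)$. A set $X$ of rules {\em enables} $s$ iff $\bp(s)\subseteq\shead(X)$.

A {\em derivation} of $X$ {\em over} a set $H$ of rules is an enumeration $r_1,\dots,r_k$ of $X$ in which each $r_i$ is enabled by $H\cup\{r_1,\dots,r_{i-1}\}$. We omit ``over $H$'' if $H=\emptyset$. If $X$ has a derivation over $H$, then any derivation over $H$ of a subset of $X$ can be {\em continued} to a derivation of $X$: append the missing rules in their original order.

\begin{df}[Stable set]
A set $G\subseteq P$ is {\em stable in} $P$ iff
\begin{description}
\item[S1] $G$ has a derivation,
\item[S2] no rule of $G$ attacks a rule of $G$,
\item[S3] $G$ contains every rule of $P$ that is enabled by $G$ and attacked by no rule of $G$,
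\item[S4] $\shead(G)$ is consistent. $\Box$
\end{description}
\end{df}

The next two facts are standard, cf.\ \cite{s14,lt}. The first will be used without reference.

\begin{pr}
The maps $S\mapsto G_P(S)$ and $G\mapsto\shead(G)$ are mutually inverse bijections between the answer sets of $P$ and the sets stable in $P$.
\end{pr}
\begin{proof}
Let $S$ be an answer set. The rules whose reducts fire in the bottom-up computation of $S$ are exactly those of $G_P(S)$. This gives S1 and $\shead(G_P(S))=S$, from which S2--S4 follow.

Let $G$ be stable and $S=\shead(G)$. By S1 and S2 we have $G\subseteq G_P(S)$, and S3 gives the converse inclusion. Hence $S$ is closed under the reduct. By induction along a derivation of $G$, every set closed under the reduct contains $S$. Consistency is S4.
\end{proof}

\begin{pr}\label{restr}
Let $G$ be stable in $P$ and $Q\subseteq P$. Suppose that every rule of $G$ that supports or attacks a rule of $Q$ belongs to $Q$. Then $G\cap Q$ is stable in $Q$.
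\end{pr}
\begin{proof}
Deleting the rules outside $Q$ from a derivation of $G$ leaves a derivation of $G\cap Q$. Conditions S2 and S4 pass to subsets. A rule of $Q$ attacked by no rule of $G\cap Q$ is attacked by no rule of $G$, so S3 is inherited too.
\end{proof}

We call $Q\subseteq P$ {\em closed} iff it contains every rule of $P$ that supports or attacks a rule of $Q$. Proposition \ref{restr} applies to all closed sets.

\begin{ex}\label{run}
The following program, with $r_2\prec r_1$ and $r_4\prec r_3$, is our running example.
\[
\begin{array}{ll@{\hspace{1.2cm}}ll@{\hspace{1.2cm}}ll}
r_1: & a\la\snot b & r_3: & c\la a,\snot d & r_5: & e\la c\\
r_2: & b\la\snot a & r_4: & d\la\snot c & r_6: & f\la a,b,\snot f
\end{array}
\]
Its stable sets are $G_1=\{r_2,r_4\}$, $G_2=\{r_1,r_4\}$ and $G_3=\{r_1,r_3,r_5\}$. They correspond to the answer sets $\{b,d\}$, $\{a,d\}$ and $\{a,c,e\}$. $\Box$
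\end{ex}

\section{Attacks and Corrections}

Fix a prioritized program $(P,\prec)$. We first say when a stable set disregards a preference. Then we show how to correct this outside the core.

\begin{df}[Blocked and suppressed rules]
A rule $r$ {\em overrides} $s$ iff $r$ and $s$ attack each other and $s\prec r$. A rule $r$ {\em blocks} $s$ iff $r$ attacks $s$ and $s$ does not override $r$.

Let $G$ be stable in $P$. A rule of $P\setminus G$ is {\em suppressed in} $G$ iff it is enabled by $G$ and blocked by no rule of $G$.

A stable set $G'\not\subseteq G$ {\em corrects} $G$ iff it has a derivation whose first rule outside $G$ is suppressed in $G$. $\Box$
\end{df}

Since $\prec$ is asymmetric, two rules cannot override each other. Therefore
\begin{equation}\label{either}
\mbox{if $r$ attacks $s$, then $r$ blocks $s$ or $s$ blocks $r$.}
\end{equation}

\begin{df}[Exchange]
Let $H$ be stable in $Q\subseteq P$. An {\em exchange for $H$ in $Q$} is a pair $(d_2,d_1)$ such that $d_2\in H$, $d_1\in Q\setminus H$, $d_2\prec d_1$, and $(H\setminus\{d_2\})\cup\{d_1\}$ is stable in $Q$. $\Box$
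\end{df}

The following proposition is what reconciles Principles I and II. The rule brought in by an exchange is already enabled before the exchange.

\begin{pr}\label{exch}
Let $G$ be stable in $P$, let $Q$ be closed, and let $(d_2,d_1)$ be an exchange for $G\cap Q$ in $Q$. Then $d_1$ overrides $d_2$, and $d_1$ is suppressed in $G$.
\end{pr}
\begin{proof}
Put $R=(G\cap Q)\setminus\{d_2\}$. Both $R\cup\{d_1\}$ and $R\cup\{d_2\}$ are stable in $Q$. By S1, $R$ enables $d_1$ and $d_2$. By S2, no rule of $R$ attacks either of them. Since $d_1\notin R\cup\{d_2\}$, S3 shows that $d_2$ attacks $d_1$. Symmetrically, $d_1$ attacks $d_2$, and so $d_1$ overrides $d_2$. As $Q$ is closed, $d_2$ is the only rule of $G$ that attacks $d_1$. Thus $d_1\notin G$ is enabled by $G$ and blocked by no rule of $G$.
\end{proof}

\begin{df}[Core]
The {\em blocking graph} has vertex set $P$. It has a positive edge from $r$ to $s$ if $r$ supports $s$, and a negative edge from $r$ to $s$ if $r$ blocks $s$. A directed walk is {\em odd} or {\em even} according to the number of its steps along negative edges.

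A rule $r$ is {\em critical} iff
\begin{itemize}
\item there is an odd walk from $r$ to $r$, or
\item there is $s\in P$ with $\shead(s)=\neg\shead(r)$ such that neither of $r,s$ attacks the other.
\end{itemize}
The {\em core} $C$ of $(P,\prec)$ is the least closed set containing all critical rules. $\Box$
\end{df}

The core can be computed in polynomial time, since odd walks are found by a reachability test on pairs consisting of a rule and a parity.

By {\em components} we mean the strongly connected components of the blocking graph restricted to $P\setminus C$. List them in topological order as $K_1,\dots,K_m$ and put $K_0=C$. As $C$ is closed,
\begin{equation}\label{layers}
\mbox{every rule that supports or blocks a rule of $K_i$ lies in $K_0\cup\dots\cup K_i$.}
\end{equation}

\begin{ex}
In Example \ref{run}, $r_1$ overrides $r_2$ and $r_3$ overrides $r_4$. The only critical rule is $r_6$, which blocks itself. The core is $\{r_1,r_2,r_6\}$, and the components are $\{r_3\}$, $\{r_4\}$, $\{r_5\}$.

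The pair $(r_2,r_1)$ is an exchange for $G_1\cap C$ in $C$. The rule $r_3$ is suppressed in $G_2$. No exchange removes this defect, because applying $r_3$ also makes $r_5$ fire. The set $G_3$ corrects $G_2$. $\Box$
\end{ex}

\begin{df}[Solution]
Let $K$ be a component and $H\subseteq P\setminus K$. A set $A\subseteq K$ is a {\em partial solution} of $K$ over $H$ iff it has a derivation over $H$ and no rule of $H\cup A$ blocks a rule of $A$. A {\em gap} of $A$ is a rule of $K\setminus A$ that is enabled by $H\cup A$ and blocked by no rule of $H\cup A$. A {\em solution} is a partial solution without gaps. $\Box$
\end{df}

Filling one gap may destroy the prerequisites of another. We show that some gap can always be filled.

\begin{pr}\label{gap}
Let $A$ be a partial solution of a component $K$ over $H$, and suppose that $A$ has a gap. Then one can compute in polynomial time a solution $X\not\subseteq A$ of $K$ over $H$ that has a derivation over $H$ whose first rule outside $A$ is a gap of $A$.
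\end{pr}
\begin{proof}
Fix a gap $v$ of $A$. Let $K^0$ and $K^1$ consist of the rules reachable from $v$ inside $K$ by an even and by an odd walk, respectively. These two {\em sides} cover $K$. They are disjoint, for otherwise strong connectivity would give an odd walk from $v$ to $v$, and $v$ is not critical. So $v\in K^0$, positive edges of $K$ stay within a side, and negative edges of $K$ join different sides. Write $A^j=A\cap K^j$.

For $j\in\{0,1\}$ and $Z\subseteq K^{1-j}$, let $F_j(Z)$ be the least set $W\subseteq K^j$ that contains every rule of $K^j$ enabled by $H\cup W$ and blocked by no rule of $H\cup Z$. It is obtained by adding such rules one at a time. Hence it has a derivation over $H$, and none of its rules is blocked by a rule of $H\cup Z$. The maps $F_0$ and $F_1$ reverse inclusion.

Every rule of $A$ that supports a rule of $K^0$ lies in $A^0$. So $A^0$ has a derivation over $H$, and $H\cup A^0$ enables $v$. No rule of $H\cup A^1$ blocks a rule of $A^0\cup\{v\}$. Induction along the derivation gives
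\begin{equation}\label{low}
A^0\cup\{v\}\subseteq F_0(A^1).
\end{equation}

Put $Y_0=\emptyset$ and $Y_{k+1}=F_1(F_0(Y_k))$. The composed map preserves inclusion, so the sequence increases and reaches a fixpoint $Y$ after at most $|K|$ steps. Let $X=F_0(Y)\cup Y$. This set is computed in polynomial time, and its two parts satisfy
\[
X\cap K^j=F_j(X\cap K^{1-j})\qquad(j=0,1).
\]
Both parts have derivations over $H$, hence so does $X$. A rule of one part is blocked neither from $H$, nor from the other part, nor from its own side. A rule of $K^j$ enabled by $H\cup X$ is enabled by $H\cup(X\cap K^j)$; if no rule of $H\cup X$ blocks it, it belongs to $F_j(X\cap K^{1-j})$. Thus $X$ is a solution. It remains to find the derivation.

{\bf Case 1}: $Y\subseteq A^1$. By (\ref{low}), $A^0\cup\{v\}\subseteq F_0(A^1)\subseteq F_0(Y)\subseteq X$. Take a derivation of $A^0$ over $H$, append $v$, and continue to a derivation of $X$.

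{\bf Case 2}: $Y\not\subseteq A^1$. Choose $k$ with $Y_k\subseteq A^1$ and $Y_{k+1}\not\subseteq A^1$. Take a derivation of $Y_{k+1}$ over $H$, and let $r$ be its first rule outside $A$. Then $H\cup A$ enables $r$. By (\ref{low}), $A^0\subseteq F_0(A^1)\subseteq F_0(Y_k)$. Since $r\in F_1(F_0(Y_k))$, no rule of $H\cup A^0$ blocks $r$. No rule of $A^1$ blocks $r$, because $r\in K^1$. So $r$ is a gap of $A$. Continue the derivation to one of $X$.
\end{proof}

\begin{pr}\label{split}
Let $G$ be stable in $P$ and $1\le i\le m$. Then $G\cap K_i$ is a partial solution of $K_i$ over $G\cap(K_0\cup\dots\cup K_{i-1})$. Its gaps are the rules of $K_i$ suppressed in $G$.
\end{pr}
\begin{proof}
By (\ref{layers}), all rules of $G$ that support or block a rule of $K_i$ lie in $G\cap(K_0\cup\dots\cup K_i)$. Hence a derivation of $G$ restricts to the required derivation, and for rules of $K_i$ the definitions of a gap and of a suppressed rule agree. No rule of $G$ blocks a rule of $G$, by S2.
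\end{proof}

\begin{pr}\label{ext}
\begin{enumerate}
\item From a set $H_0$ stable in $C$ one can compute in polynomial time a set $G'$ stable in $P$ such that $G'\cap C=H_0$ and no rule outside $C$ is suppressed in $G'$.
\item If $G$ is stable in $P$ and a rule outside $C$ is suppressed in $G$, then some stable set corrects $G$.
\end{enumerate}
\end{pr}
\begin{proof}
Let $H_0$ be stable in $C$. For $i=1,\dots,m$ let $H_i=H_{i-1}\cup X_i$, where $X_i$ is any solution of $K_i$ over $H_{i-1}$. We first check that $G'=H_m$ is stable in $P$ and that no rule outside $C$ is suppressed in it.
\begin{description}
\item[S1] Concatenate derivations of $H_0,X_1,\dots,X_m$.
\item[S2] If S2 fails, then by (\ref{either}) some $r\in G'$ blocks some $s\in G'$. If $s\in C$, then $r\in C$, contrary to S2 for $H_0$. If $s\in X_i$, then $r\in H_{i-1}\cup X_i$ by (\ref{layers}), contrary to $X_i$ being a solution.
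\item[S3] Let $G'$ enable $r\in K_i$. By (\ref{layers}), $H_i$ enables $r$. If $i=0$ and no rule of $G'$ attacks $r$, then $r\in H_0$ by S3 for $H_0$. If $i\ge1$ and no rule of $G'$ blocks $r$, then $r\in X_i$, since $X_i$ has no gap. This proves S3 and the claim on suppressed rules.
\item[S4] By S2, neither of two rules of $G'$ with complementary heads would attack the other. Both would be critical and so belong to $H_0$, contrary to S4 for $H_0$.
\end{description}

For item 1, note that $\emptyset$ is always a partial solution. Take $X_i=\emptyset$ if it has no gap, and apply Proposition \ref{gap} to it otherwise.

For item 2, put $H_0=G\cap C$, which is stable in $C$ by Proposition \ref{restr}. Let $i\ge 1$ be least such that $K_i$ contains a rule suppressed in $G$. By Proposition \ref{split} we may take $X_j=G\cap K_j$ for $1\le j<i$, and $G\cap K_i$ is then a partial solution over $H_{i-1}$ with a gap. Obtain $X_i$ and its derivation from it by Proposition \ref{gap}, and choose the later solutions as in item 1. In the concatenated derivation of $G'$, the first rule outside $G$ is a gap of $G\cap K_i$. It is suppressed in $G$ by Proposition \ref{split}.
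\end{proof}

\section{Preferred answer sets}

\begin{df}[Preferred answer set]\label{pas}
Let $S\in\AS(P)$, let $G=G_P(S)$, and let $C$ be the core of $(P,\prec)$. Then $S$ is {\em preferred} iff
\begin{description}
\item[P1] no rule outside $C$ is suppressed in $G$, and
\item[P2] there is no exchange for $G\cap C$ in $C$.
\end{description}
The set of preferred answer sets is denoted by $\PAS(P,\prec)$. $\Box$
\end{df}

\begin{ex}
In the running example, $\{b,d\}$ violates P2 and $\{a,d\}$ violates P1. The only preferred answer set is $\{a,c,e\}$. Principle I alone would not exclude $\{a,d\}$. $\Box$
\end{ex}

Every rejection is justified by another answer set.

\begin{pr}\label{witness}
If $S\in\AS(P)$ is not preferred, then some set stable in $P$ corrects $G_P(S)$.
\end{pr}
\begin{proof}
Let $G=G_P(S)$. If P1 fails, use Proposition \ref{ext}(2). Otherwise there is an exchange $(d_2,d_1)$ for $G\cap C$ in $C$, and $d_1$ is suppressed in $G$ by Proposition \ref{exch}. Extend $H_0=((G\cap C)\setminus\{d_2\})\cup\{d_1\}$ to a stable set $G'$ by Proposition \ref{ext}(1). Continue a derivation of $H_0$ to one of $G'$. Its first rule outside $G$ is $d_1$.
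\end{proof}

We compare $\PAS$ with \v{S}imko's semantics $\PAS_D$ for direct conflicts \cite{s13,s14}. In our terms, a consistent set $S$ belongs to $\PAS_D(P,\prec)$ iff $S=\shead(R)$ for a set $R\subseteq P$ with the following property: $R$ is obtained from $\emptyset$ by adding, as long as possible, enabled rules that no rule of $R$ blocks.

\begin{te}\label{direct}
For every prioritized program, $\PAS_D(P,\prec)\subseteq\PAS(P,\prec)$. If the core is empty, the two sets are equal and non-empty. If in addition no component contains a negative edge, there is exactly one preferred answer set.
\end{te}
\begin{proof}
The property of $R$ above says that $R$ has a derivation, that no rule of $R$ blocks a rule of $R$, and that $R$ contains every rule that it enables and that none of its rules blocks. By (\ref{either}), the second condition is equivalent to S2. Hence $\PAS_D(P,\prec)$ consists of the answer sets $S$ such that no rule is suppressed in $G_P(S)$. The inclusion now follows from Proposition \ref{witness}.

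If $C=\emptyset$, then P1 gives the converse inclusion, and Proposition \ref{ext}(1) with $H_0=\emptyset$ gives a preferred answer set.

Let $X$ and $X'$ be solutions, over the same set, of a component without negative edges. The first rule outside $X'$ in a derivation of $X$ would be a gap of $X'$. So $X\subseteq X'$, and $X=X'$ by symmetry. By P1, Proposition \ref{split} and induction on $i$, any two preferred answer sets therefore have the same generating rules in each $K_i$.
\end{proof}

If $\prec$ is empty, blocking is the same as attacking. Then no rule is suppressed, by S3, and all answer sets are preferred.

\section{Principles}\label{sprin}

Each principle is a condition on a semantics $\Sigma$ and is required for all prioritized programs. The first two are those of \cite{be}. As in \cite{dst,s14}, Principle I refers to the sets of all generating rules.

\medskip\noindent
{\bf Principle I.} Let $S_1,S_2\in\AS(P)$ satisfy $G_P(S_1)=R\cup\{d_1\}$ and $G_P(S_2)=R\cup\{d_2\}$, where $d_1,d_2\notin R$ and $d_2\prec d_1$. Then $S_2\notin\Sigma(P,\prec)$. $\Box$

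\medskip\noindent
{\bf Principle II.} Let $S\in\Sigma(P,\prec)$ and $\bp(r)\not\subseteq S$. Then $S\in\Sigma(P\cup\{r\},\prec')$ for every strict partial order $\prec'$ whose restriction to $P$ is $\prec$. $\Box$

\medskip\noindent
{\bf Principle III.} If $\AS(P)\neq\emptyset$, then $\Sigma(P,\prec)\neq\emptyset$. $\Box$

\medskip
The remaining principles use the warranted sets of \cite{ss}.

\begin{df}\label{warr}
A {\em generating set} of $S\in\AS(P)$ is a set $R\subseteq G_P(S)$ that has a derivation and satisfies $\shead(R)=S$. A generating set $R_1$ {\em attacks} a generating set $R_2$ iff some $r_1\in R_1$ attacks some $r_2\in R_2$ with $r_2\prec r_1$. A generating set is {\em warranted} iff no generating set of an answer set of $P$ attacks it.

We call $S$ {\em outranked} iff each of its generating sets is attacked by a warranted generating set. $\Box$
\end{df}

\noindent
{\bf Principle IV.} If $S\in\AS(P)$ has a warranted generating set, then $S\in\Sigma(P,\prec)$. $\Box$

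\medskip
The modified Principle I of \cite{ss} reflects the credulous approach of that paper, so we denote it by \Ic.

\medskip\noindent
{\bf Principle \Ic.} Let distinct answer sets $S_1$ and $S_2$ have generating sets $R\cup\{d_1\}$ and $R\cup\{d_2\}$, where $d_1,d_2\notin R$ and $d_2\prec d_1$. If $S_2$ is outranked, then $S_2\notin\Sigma(P,\prec)$. $\Box$

\medskip
The formal definition in \cite{ss} introduces only $G_P(S)$, but an example there treats smaller sets as generating too. Definition \ref{warr} adopts this {\em wide} reading. Our proofs apply unchanged if only inclusion-minimal generating sets are admitted.

Under the {\em narrow} reading, $G_P(S)$ is the only generating set of $S$. Then Principle \Ic\ is a special case of Principle I. Moreover, the narrow Principle IV follows from the wide one, since a set attacked by no $G_P(T)$ is attacked by no subset of any $G_P(T)$. Thus Principles I--IV as stated here imply all the principles of \cite{ss} under the narrow reading. From now on we use the wide reading.

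\begin{ex}[\cite{be}]\label{beex}
The program $\{c\la\snot b;\ b\la\snot a\}$ has the single answer set $\{b\}$, which Principle III selects. By Principle II, $\{b\}$ stays selected when $a\la c$ is added. If the new rule is the most preferred and $b\la\snot a$ is the least preferred, the semantics of \cite{be} selects only the new answer set $\{a,c\}$.

So Principles II and III exclude agreement with \cite{be} on this program. Principle I does not demand such agreement, because the two answer sets have different numbers of generating rules. Both are preferred according to Definition \ref{pas}. $\Box$
\end{ex}

\section{Discussion}

We verify the principles for $\PAS$ one at a time, and then examine how much more can be required.

\begin{te}\label{three}
$\PAS$ is tractable and satisfies Principle III. Given $(P,\prec)$ and any answer set of $P$, a preferred answer set can be computed in polynomial time.
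\end{te}
\begin{proof}
Computing the core, testing stability and testing P1 take polynomial time. Condition P2 needs at most $|P|^2$ stability tests. So $\PAS$ is tractable.

Let $S\in\AS(P)$. Start with $H=G_P(S)\cap C$, which is stable in $C$ by Proposition \ref{restr}, and perform exchanges in $C$ as long as there is one. Consider
\[
w(H)=\sum_{r\in H}|\{s\in P\mid s\prec r\}| .
\]
If $d_2\prec d_1$, then $d_1$ has strictly more rules below it than $d_2$ has. So each exchange increases $w$. Since $0\le w\le|P|^2$, the process stops after at most $|P|^2$ exchanges. Apply Proposition \ref{ext}(1) to the final set. The resulting stable set satisfies P1 and P2.
\end{proof}

\begin{te}\label{one}
$\PAS$ satisfies Principle I.
\end{te}
\begin{proof}
Under the hypotheses of the principle, $(d_2,d_1)$ is an exchange for $G=G_P(S_2)$ in $P$. By Proposition \ref{exch} with $Q=P$, the rule $d_1$ is suppressed in $G$ and is attacked by $d_2$. If $d_1\notin C$, then P1 fails for $S_2$. If $d_1\in C$, then $d_2\in C$ too. By Proposition \ref{restr}, both $(R\cap C)\cup\{d_2\}=G\cap C$ and $(R\cap C)\cup\{d_1\}$ are stable in $C$. So P2 fails.
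\end{proof}

Principle II holds in a stronger form, which also permits the addition of blocked rules.

\begin{te}\label{two}
Let $S\in\PAS(P,\prec)$, $G=G_P(S)$ and $P'=P\cup\{r\}$, and let the order $\prec'$ on $P'$ restrict to $\prec$ on $P$. If $\bp(r)\not\subseteq S$, or a rule of $G$ blocks $r$ with respect to $\prec'$, then $S\in\PAS(P',\prec')$. In particular, $\PAS$ satisfies Principle II.
\end{te}
\begin{proof}
By the assumption on $r$, the set $G$ is stable in $P'$ and $r$ is not suppressed in it. Let $C$ and $C'$ be the cores of the two programs. Support, attack and blocking between rules of $P$ are the same in both. Hence a rule of $P$ is suppressed in $G$ with respect to one program iff it is with respect to the other. Also, every rule critical in $P$ is critical in $P'$, and $C'\cap P$ is closed in $P$. So $C\subseteq C'$.

A rule outside $C'$ suppressed in $G$ would differ from $r$ and so lie in $P\setminus C$. This is excluded by P1 for $P$. Thus P1 holds for $P'$.

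Suppose that $(d_2,d_1)$ is an exchange for $G\cap C'$ in $C'$. By Proposition \ref{exch}, $d_1$ is suppressed in $G$ and is attacked by $d_2$. So $d_1\ne r$, and P1 for $P$ gives $d_1\in C$. As $d_2\in G\subseteq P$, also $d_2\in C$. The set $H=((G\cap C')\setminus\{d_2\})\cup\{d_1\}$ is stable in $C'$. It is contained in $P$, so each of its rules that supports or attacks a rule of $C$ belongs to $C$. By Proposition \ref{restr}, the set
\[
H\cap C=((G\cap C)\setminus\{d_2\})\cup\{d_1\}
\]
is stable in $C$. This contradicts P2 for $P$. Thus P2 holds for $P'$.
\end{proof}

\begin{te}\label{four}
$\PAS$ satisfies Principle IV. More precisely, if $S\in\AS(P)$ is not preferred, then a single inclusion-minimal generating set of some answer set attacks all generating sets of $S$.
\end{te}
\begin{proof}
Let $G=G_P(S)$. By Proposition \ref{witness}, some stable set $G'$ has a derivation whose first rule $d$ outside $G$ is suppressed in $G$. By S3 there is a literal $L\in\bn(d)\cap S$.

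Any generating set $R$ of $S$ contains a rule $s\in G$ with head $L$. This rule attacks $d$ without blocking it. So $d$ overrides $s$, that is, $d$ attacks $s$ and $s\prec d$. Consequently, every generating set that contains $d$ attacks $R$.

Since $d$ attacks a rule of $G$, we have $\shead(d)\notin S$. Delete from the derivation of $G'$ every rule whose head is the head of an earlier rule. What remains is a generating set of $\shead(G')$ with one rule for each literal, so it is minimal. It contains $d$, because the rules before $d$ have their heads in $S$.
\end{proof}

Theorems \ref{three}--\ref{four} together give our main result.

\begin{te}\label{main}
On finite propositional prioritized extended logic programs, $\PAS$ satisfies Principles I, II, III and IV. Preferred answer sets can be recognized in polynomial time, and one can be computed in polynomial time from any given answer set.
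\end{te}

In particular, deciding whether a literal belongs to some preferred answer set is in NP, and deciding whether it belongs to all of them is in coNP. The empty order shows that these problems are as hard as for ordinary answer sets.

We turn to Principle \Ic\ in the wide reading. The next theorem settles all combinations of the five principles.

\begin{te}\label{map}
Let $\Pi$ be a set of principles among I, \Ic, II, III, IV. Call $\Pi$ {\em demanding} iff it contains \Ic\ and at least one of III and IV.
\begin{enumerate}
\item If $\Pi$ is not demanding, then a tractable semantics satisfies $\Pi$.
\item If $\Pi$ is demanding and does not contain II, then some semantics satisfies $\Pi$, but no tractable one does unless $\mathrm{P}=\mathrm{NP}$.
\item If $\Pi$ is demanding and contains II, then no semantics satisfies $\Pi$.
\end{enumerate}
\end{te}
\begin{proof}
{\bf Positive claims.} If $\Pi$ does not contain \Ic, use Theorem \ref{main}. If it contains neither III nor IV, use the semantics that selects nothing. This proves item 1.

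Let $\PAS^c(P,\prec)$ consist of the members of $\PAS(P,\prec)$ that are not outranked. It satisfies \Ic\ by definition and I by Theorem \ref{one}. An answer set with a warranted generating set is not outranked, so IV follows from Theorem \ref{four}. If $P$ has a warranted generating set, then $\PAS^c(P,\prec)$ is non-empty by IV. If it has none, then nothing is outranked and $\PAS^c(P,\prec)=\PAS(P,\prec)$. So III holds by Theorem \ref{three}. Thus $\PAS^c$ satisfies I, \Ic, III and IV, which gives the first claim of item 2.

{\bf Negative claims.} Let $\Sigma$ satisfy \Ic\ and one of III and IV. Let $P_0$ consist of the rules
\[
\begin{array}{ll@{\hspace{1.5cm}}ll}
r_1: & a\la\snot b,\snot e & r_3: & a\la\snot b,\snot e,\snot f\\
r_2: & b\la\snot a,\snot e & r_4: & c\la\snot a,\snot b.
\end{array}
\]
Let $\varphi$ be a formula in conjunctive normal form with $n$ clauses. We extend $P_0$ to a program $P_\varphi$, using new atoms $x,x'$ for each variable $x$ and $k_1,\dots,k_n$ for the clauses. The added rules are:
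\begin{itemize}
\item $x\la c,\snot x'$ and $x'\la c,\snot x$ for each variable $x$,
\item $k_j\la x$ if $x$ occurs positively in clause $j$, and $k_j\la x'$ if it occurs negatively,
\item $r_5:\ e\la c,k_1,\dots,k_n$.
\end{itemize}
The order is the chain $r_1\prec r_2\prec r_3\prec r_5$. Other rules are incomparable.

The answer sets of $P_0$ are $\{a\}$ and $\{b\}$. They are also exactly the answer sets of $P_\varphi$ without $c$. An answer set of $P_\varphi$ with $c$ contains neither $a$ nor $b$. So it contains $e$, since otherwise $r_1$ would fire. It then contains all $k_j$ and exactly one of $x,x'$ for each variable, and thus describes a model of $\varphi$. Conversely, every model of $\varphi$ gives such an answer set. We draw two conclusions.

(a) {\em $\Sigma$ selects $\{a\}$ or $\{b\}$ in $P_0$, and also in $P_\varphi$ if $\varphi$ is unsatisfiable.} Indeed, these are then the only answer sets, which settles the case of III. Neither has $r_5$ among its generating rules. So $\{r_3\}$ is a warranted generating set of $\{a\}$, which settles the case of IV.

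(b) {\em If $\varphi$ is satisfiable, $\Sigma$ selects neither $\{a\}$ nor $\{b\}$ in $P_\varphi$.} Take a generating set $W$ of an answer set containing $c$. It contains $r_5$. It contains none of $r_1,r_2,r_3$, which are the only rules with a rule above them, so it is warranted. Each generating set of $\{a\}$ or $\{b\}$ is a non-empty subset of $\{r_1,r_2,r_3\}$ and is attacked by $W$ through $r_5$. Hence both answer sets are outranked. Now apply \Ic\ with $R=\emptyset$. The choice $d_2=r_1$, $d_1=r_2$ excludes $\{a\}$, and the choice $d_2=r_2$, $d_1=r_3$ excludes $\{b\}$.

By (a) and (b), two membership tests for $\Sigma$ decide the satisfiability of $\varphi$. This completes item 2.

For item 3, fix a satisfiable $\varphi$. Every rule of $P_\varphi\setminus P_0$ has a positive body literal outside $\{a,b\}$. Adding these rules one at a time, we see that Principle II carries the answer set selected in $P_0$ over to $P_\varphi$. This contradicts (b).
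\end{proof}

The contradiction in item 3 arises because an answer set becomes outranked through rules that it does not enable. Rejections that do not depend on such rules can be kept, if tractability is not required.

\begin{pr}\label{robust}
Call $S\in\AS(P)$ {\em firmly outranked} iff it is outranked in every program $P'$ with $\{r\in P\mid\bp(r)\subseteq S\}\subseteq P'\subseteq P$. The semantics that selects the members of $\PAS(P,\prec)$ that are not firmly outranked satisfies Principles I--IV.
\end{pr}
\begin{proof}
It is contained in $\PAS$, which gives I, and it contains $\PAS^c$, which gives III and IV. Suppose that $P'$ shows that $S$ is not firmly outranked in $P$, and let $\bp(r)\not\subseteq S$. Then the same $P'$ shows this for $P\cup\{r\}$. Together with Theorem \ref{two}, this gives II.
\end{proof}

Finally, condition P1 is limited in two ways: it concerns direct conflicts only, and it does not apply in the core. Neither limit can simply be dropped. We use the argument of Example \ref{beex}; related examples appear in \cite{s14}.

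\begin{ex}\label{limits}
Let $\Sigma$ satisfy Principles II and III. Suppose that deleting a rule $r$ with $\bp(r)\not\subseteq S$ from $P$ leaves $S$ as the only answer set. Then $S\in\Sigma(P,\prec)$ for every $\prec$.

The program
\[
c\la\snot b,\qquad a\la c,\qquad d\la\snot a,\qquad b\la d
\]
has an empty core and the answer sets $\{a,c\}$ and $\{b,d\}$. Deleting $b\la d$ leaves only the first, and deleting $a\la c$ leaves only the second. So $\Sigma$ selects both, and no order resolves this indirect conflict.

Next consider
\[
r_1:\ a\la\snot b,\qquad r_2:\ b\la\snot a,\qquad c\la a,\qquad f\la a,\snot c,\snot f
\]
with $r_2\prec r_1$. Deleting $c\la a$ leaves only the answer set $\{b\}$, so $\Sigma$ selects $\{b\}$. Yet $r_1$ is suppressed there, and the other answer set $\{a,c\}$ has no suppressed rule. If the last rule is replaced by $g\la a,\snot c$ and $\neg g\la a$, there is no odd cycle, and $\{b\}$ is forced in the same way. Hence neither clause in the definition of a critical rule can be omitted. $\Box$
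\end{ex}

\section{Conclusions}

For finite propositional programs, the guarantee of a preferred answer set is compatible with both original principles of Brewka and Eiter and with the acceptance of warranted generating sets. One semantics has all four properties and needs only polynomial work beyond finding an answer set. Among the five principles considered, every incompatibility and every obstacle to tractability involves the wide reading of the modified Principle I.

These results do not say that Principle II suits every application. Together with Principle III it leaves some indirect conflicts undecided, as Example \ref{limits} shows, and one may reject it for that reason, as is done in \cite{ss,s14}.

We do not claim that $\PAS$ is the most selective semantics satisfying Principles I--IV; Proposition \ref{robust} refines it without a polynomial bound. It remains open how far it can be refined while staying tractable. Infinite programs also remain to be studied, since the termination argument in Theorem \ref{three} uses finiteness.

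\begin{thebibliography}{99}

\bibitem{be}
G.~Brewka and T.~Eiter.
Preferred answer sets for extended logic programs.
{\em Artificial Intelligence}, 109:297--356, 1999.

\bibitem{dst}
J.~P. Delgrande, T.~Schaub, and H.~Tompits.
A framework for compiling preferences in logic programs.
{\em Theory and Practice of Logic Programming}, 3(2):129--187, 2003.

\bibitem{class}
J.~P. Delgrande, T.~Schaub, H.~Tompits, and K.~Wang.
A classification and survey of preference handling approaches in nonmonotonic reasoning.
{\em Computational Intelligence}, 20(2):308--334, 2004.

\bibitem{fages}
F.~Fages.
Consistency of Clark's completion and existence of stable models.
{\em Methods of Logic in Computer Science}, 1(1):51--60, 1994.

\bibitem{gl}
M.~Gelfond and V.~Lifschitz.
Classical negation in logic programs and disjunctive databases.
{\em New Generation Computing}, 9:365--385, 1991.

\bibitem{lt}
V.~Lifschitz and H.~Turner.
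Splitting a logic program.
In {\em Proc.\ ICLP 1994}, pages 23--37, 1994.

\bibitem{py}
C.~H. Papadimitriou and M.~Yannakakis.
Tie-breaking semantics and structural totality.
{\em Journal of Computer and System Sciences}, 54(1):48--60, 1997.

\bibitem{ss}
J.~\v{S}efr\'anek and A.~\v{S}imko.
Warranted derivations of preferred answer sets.
arXiv:1109.0375, 2011.

\bibitem{s13}
A.~\v{S}imko.
Extension of the Gelfond--Lifschitz reduction for preferred answer sets.
Kiel Declarative Programming Days, 2013.

\bibitem{s14}
A.~\v{S}imko.
A family of descriptive approaches to preferred answer sets.
arXiv:1404.6781, 2014.

\bibitem{vv}
D.~Van Nieuwenborgh and D.~Vermeir.
Preferred answer sets for ordered logic programs.
{\em Theory and Practice of Logic Programming}, 6:107--167, 2006.

\bibitem{w}
K.~Wang, L.~Zhou, and F.~Lin.
Alternating fixpoint theory for logic programs with priority.
In {\em Computational Logic -- CL 2000}. Springer, 2000.

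\end{thebibliography}

\end{document}
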